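\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dF}{\delta_{\mathrm{F}}}
\newcommand{\dD}{\delta_{\mathrm{D}}}
\newcommand{\bw}{\bar{w}}
\newcommand{\tPM}{\tau_{\mathrm{PM}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\allowdisplaybreaks

\title{Distribution-Free Sequential Change Detection with Minimax Latency for Piecewise Stationary Bandit Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem of minimizing the latency of a change detector over a finite horizon, subject to a bound on the false alarm probability, is considered for unknown pre- and post-change distributions. The order-optimal tests of Huang and Veeravalli require a known sub-Gaussian parameter. Here a test is constructed whose only input is the false alarm level, and which meets this level for every i.i.d.\ sequence. For distributions with finite variances and different means, its latency is that of the best test for the two-point distributions with the same means and variances, up to polylogarithmic factors in the two error levels. The upper and lower bounds are non-asymptotic and cover short pre-change windows. For fixed error levels, horizon $T$, change gap $\Delta$ and an unknown variance bound $\sigma^2$, the leading term of the latency is at most $(2\sigma^2/\Delta^2+1/2)\log T$, compared with $30(\sigma^2/\Delta^2)\log T$ in the earlier sub-Gaussian bound. The required pre-change window falls from order $\log T$ to order $\log\log T$.
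\end{abstract}

\section{Introduction}
\label{sec:intro}

In quickest change detection (QCD), an agent monitors a stream of observations and has to raise an alarm soon after their distribution changes, while rarely raising one beforehand. Accounts of the theory and its applications can be found in \cite{poor,tnb,xie}.

Many algorithms for piecewise stationary (PS) bandits run a change detector on each arm, and their regret depends on the probabilities of a false alarm and of a late detection \cite{besson}. Huang and Veeravalli \cite{hv24} formalized these requirements through the \emph{latency}, a high quantile of the detection delay at the worst change-point. In \cite{hv25}, they showed that generalized likelihood ratio (GLR) and generalized Shiryaev-Roberts tests have latency logarithmic in the horizon when the two distributions are unknown but sub-Gaussian with a known parameter. The journal version \cite{hv25j} leaves open whether the bounds can be tightened and whether better tests exist. Related guarantees for light tails appear in \cite{maillard,besson,yu}. Heavy tails are treated in \cite{sankararaman,genalti,tang}, where a moment bound is supplied to the detector and sharp constants are not sought. Saha and Ramdas \cite{saha} and Bhattacharyya and Ramdas \cite{bhatta} obtain first-order optimal delays over very large classes, the latter with a distribution-free test. Their tests adapt to the Kullback-Leibler (KL) divergence between the actual distributions, which we do not attempt. However, those optimality results are asymptotic, for a fixed pair of distributions and a late change. The PS bandit problem calls for a bound that holds at a prescribed, very small, probability of late detection, for early changes as well as late ones, and for small change gaps.

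We give such a bound without the sub-Gaussian assumption and without any prior knowledge of location or scale. We also prove a converse, which identifies the minimax latency for given means and variances. The main step is an inequality (Lemma~\ref{lem:quad}) that extends the two-sample Bernoulli likelihood ratio to real observations. The extension can be calibrated under every i.i.d.\ law, while its Chernoff bound under a change depends only on two moments and is exactly the Bernoulli bound. The second step is to adapt to the unknown location and scale at a doubly logarithmic cost.

Several ingredients are borrowed. Scores that are logarithms of quadratics are used by Catoni \cite{catoni}, and robust tests for known moment classes are studied in \cite{pandit}. That two-point distributions minimize the KL divergence for given means and variances was shown by Nishiyama and Sason \cite{ns}, and extended to a range of $\alpha$-divergences in \cite{nishiyama}. In mean estimation, a sharp constant without knowledge of the variance was obtained by Lee and Valiant \cite{lv}. The exponents in our theorems are the Bernoulli cases of those of Hoeffding \cite{hoeffding} and Gutman \cite{gutman}. We also use normalization by a permutation average \cite{ls,rw}, scale-dependent thresholds on a sparse grid of windows \cite{ds,walther}, and the volume argument of Blum and Kalai \cite{bk}.

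Section~\ref{sec:form} states the problem and the earlier bound. The change detector and its guarantee are given in Section~\ref{sec:test}, and the converse in Section~\ref{sec:opt}. Section~\ref{sec:comp} compares the bounds, and Section~\ref{sec:conc} concludes. The two theorems are proved in the appendices.

\section{Problem Formulation}
\label{sec:form}

We follow the formulation of \cite{hv25}. The real observations $X_1,X_2,\dots$ are independent, with distribution $f_0$ for $n<\nu$ and $f_1$ for $n\ge\nu$. The change-point satisfies $\nu>m$, where $m\ge1$ is the length of the pre-change window. The means $\mu_0,\mu_1$ are different, and $\Delta\coloneqq|\mu_1-\mu_0|$. We write $\Pr_\nu$ for the law with a change at $\nu$, and $\Pr_\infty$ for the law with no change. For a horizon $T$ and levels $\dF,\dD\in(0,1)$, the latency of a stopping time $\tau$ is the least $d\in\mathbb{N}$ such that
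\begin{equation}\label{eq:latency}
\Pr_\nu(\tau\ge\nu+d)\le\dD\qquad\text{for all }\nu\in\{m+1,\dots,T-d\}.
\end{equation}
It is to be minimized subject to $\Pr_\infty(\tau\le T)\le\dF$.

Suppose that $f_0$ and $f_1$ are $\sigma^2$-sub-Gaussian with $\sigma$ known. Let $\tilde\beta\coloneqq6\log(1+\log T)+\frac52\log(4T^{3/2}/\dF)+11$. By \cite[Theorem~2]{hv25}, if $m>8\sigma^2\tilde\beta/\Delta^2$, then the latency of the GLR test is at most
\begin{equation}\label{eq:hv}
\left\lceil\max\left\{\frac{8\sigma^2m\tilde\beta}{\Delta^2m-8\sigma^2\tilde\beta},\ \frac{\dF^{2/3}}{2^{16/15}\dD^{4/15}}-m\right\}\right\rceil .
\end{equation}

In this paper the agent knows only $\dF$, and the false alarm constraint must hold for every $f_0$. The latency is analyzed assuming only finite variances. For distinct $p_0,p_1\in[0,1]$, let $\mathcal{C}(p_0,p_1)$ be the class of pairs $(f_0,f_1)$ for which some increasing affine map $Y$ satisfies
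\begin{equation}\label{eq:class}
\E_{f_i}[Y(X)]=p_i,\qquad \E_{f_i}[Y(X)^2]\le p_i,\qquad i\in\{0,1\}.
\end{equation}
This class contains the pair of Bernoulli distributions with means $p_0,p_1$, and every pair of distributions on $[0,1]$ with these means.

Every pair with finite variances belongs to such a class. Indeed, suppose that the variances are at most $\sigma_0^2,\sigma_1^2>0$. The line through the two points $(\mu_i,\mu_i^2+\sigma_i^2)$ meets the parabola $\{(x,x^2)\}$ at abscissas $x_-<x_+$, and $\sigma_i^2=(\mu_i-x_-)(x_+-\mu_i)$. Hence \eqref{eq:class} holds with
\begin{equation}\label{eq:match}
Y(x)=\frac{x-x_-}{x_+-x_-},\qquad p_i=Y(\mu_i)\in(0,1).
\end{equation}
The Bernoulli pair, placed on $\{x_-,x_+\}$, has means $\mu_i$ and variances exactly $\sigma_i^2$.

Let $\kl(p,q)$ be the KL divergence between Bernoulli distributions with means $p$ and $q$. For $k,r>0$ and $b\ge0$, define
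\begin{equation}\label{eq:I}
I_{k,r}(b)\coloneqq\min_{q_0,q_1,q\in[0,1]}\big\{k\,\kl(q_0,q)+r\,\kl(q_1,q):\ k\,\kl(q_0,p_0)+r\,\kl(q_1,p_1)\le b\big\}.
\end{equation}
One of $k,r$ may be infinite, with $\infty\cdot0=0$. In particular,
\[
I_{\infty,r}(b)=\min_{q_1\in[0,1]}\big\{r\,\kl(q_1,p_0):\ r\,\kl(q_1,p_1)\le b\big\}.
\]
All error terms below are multiples of $\log\Lambda$, where $\Lambda$ is any number such that
\begin{equation}\label{eq:Lambda}
\Lambda\ge8+\log\frac{T}{\dF\dD},\qquad p_0,p_1\in\Big[\frac1\Lambda,\,1-\frac1\Lambda\Big].
\end{equation}
Note that \eqref{eq:Lambda} places no lower bound on $|p_1-p_0|$.

\section{Change Detector with Unknown Means, Variances and Tails}
\label{sec:test}

We first define a statistic that compares a reference block $V_1,\dots,V_k$ with a test block $V_{k+1},\dots,V_N$, where $N=k+r$ and $k,r\ge1$. Put
\[
w\coloneqq r/N,\qquad \bw\coloneqq k/N,\qquad H\coloneqq kr/N .
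\]
For $t_0,t_1\in(-1/\bw,1/w)$, let
\[
g_j\coloneqq1-wt_j,\qquad h_j\coloneqq1+\bw t_j,\qquad j\in\{0,1\},
\]
so that $\bw g_j+wh_j=1$. For binary data, the supremum of $\prod_{n\le k}g_{V_n}\prod_{n>k}h_{V_n}$ over $t_0,t_1$ is the Bernoulli generalized likelihood ratio used in \cite{besson}.

We extend $g$ and $h$ from $\{0,1\}$ to $\mathbb{R}$ as follows. Let $\lambda>0$, $s\coloneqq1/\lambda$ and $t_0\ne t_1$. Since $g_0/h_0\ne g_1/h_1$, the linear equations
\begin{equation}\label{eq:star}
\bw g_j^{1+s}A_*+wh_j^{1+s}B_*=1,\qquad j\in\{0,1\},
\end{equation}
have a unique solution $(A_*,B_*)$. Define
\begin{equation}\label{eq:AB}
\begin{aligned}
A(y)&\coloneqq(1-y)^2g_0^{-s}+2y(1-y)A_*+y^2g_1^{-s}, & g(y)&\coloneqq A(y)^{-\lambda},\\
B(y)&\coloneqq(1-y)^2h_0^{-s}+2y(1-y)B_*+y^2h_1^{-s}, & h(y)&\coloneqq B(y)^{-\lambda}.
\end{aligned}
\end{equation}
Lemma~\ref{lem:quad} in Appendix~\ref{app:1} shows that $A$ and $B$ are positive, and that $\bw g+wh\le1$ on the whole real line.

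Let $M$ be the $\lceil N/2\rceil$-th smallest of $V_1,\dots,V_N$, and let $R\coloneqq\max_nV_n-\min_nV_n$. For a parameter
$\phi=(\lambda,\sqrt H t_0,\sqrt H t_1,\theta,\zeta)$ with $\theta,\zeta\in\mathbb{R}$, set $y_n\coloneqq\theta+e^\zeta(V_n-M)/R$ and
\begin{equation}\label{eq:L}
L(\phi)\coloneqq\prod_{n\le k}g(y_n)\prod_{n>k}h(y_n),\qquad
\bar L(\phi)\coloneqq\binom Nr^{-1}\sum_{\substack{S\subseteq\{1,\dots,N\}\\|S|=r}}\ \prod_{n\notin S}g(y_n)\prod_{n\in S}h(y_n).
\end{equation}
The \emph{permutation mixture} (PM) statistic is
\begin{equation}\label{eq:W}
W\coloneqq\int\frac{L(\phi)}{\bar L(\phi)}\prod_{l=1}^5\frac{d\phi_l}{\pi(1+\phi_l^2)},
\end{equation}
where the integral is over $\lambda>0$, distinct $t_0,t_1\in(-1/\bw,1/w)$, and $\theta,\zeta\in\mathbb{R}$. If $R=0$, we set $W\coloneqq0$.

A \emph{window} is a quadruple $\omega=(u,c,k,r)$, where $u\in\{1,2,4,\dots\}$ and $c,k,r$ are positive multiples of $u$ with $k\le c$. Its reference block is $X_{c-k+1},\dots,X_c$, and its test block is $X_{c+u},\dots,X_{c+u+r-1}$. It ends at time $c+u+r-1$. With $W_\omega$ denoting the statistic \eqref{eq:W} for these blocks, the PM test is
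\begin{equation}\label{eq:test}
\tPM\coloneqq\inf\big\{n\in\mathbb{N}:\ \log W_\omega\ge\beta(\omega,\dF)\text{ for some window $\omega$ that ends at }n\big\}.
\end{equation}
Its threshold is
\begin{equation}\label{eq:beta}
\beta(\omega,\dF)\coloneqq\log\frac1{\dF}+\ell(1+\log_2u)+\ell\Big(\frac cu\Big)+\ell\Big(\frac ku\Big)+\ell\Big(\frac ru\Big),
\end{equation}
where $\ell(x)\coloneqq\log(2x)+2\log(1+\log x)$. The test does not use $T$, $m$ or $\dD$.

The following theorem is the main result. Its first condition accounts for early changes and its second for late ones. It is proved in Appendix~\ref{app:1}.

\begin{theorem}[PM test with unknown pre- and post-change distributions]\label{thm:upper}
For every distribution $f_0$ on $\mathbb{R}$, we have $\Pr_\infty(\tPM<\infty)\le\dF$. Moreover, there is an absolute constant $C$ with the following property. Let $\Lambda$ satisfy \eqref{eq:Lambda}, let $\kappa\coloneqq C\log\Lambda$, and let $d\in\mathbb{N}$ satisfy
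\begin{equation}\label{eq:suff}
I_{m,d}\Big(\log\frac1{\dD}+\kappa\Big)\ge\log\frac1{\dF}+\kappa,\qquad
I_{\infty,d}\Big(\log\frac1{\dD}+\kappa\Big)\ge\log\frac{T}{d\,\dF}+\kappa .
\end{equation}
Then the latency of $\tPM$ is at most $d$ for every $(f_0,f_1)\in\mathcal{C}(p_0,p_1)$.
\end{theorem}

Pinsker's inequality turns \eqref{eq:suff} into a closed form that can be compared with \eqref{eq:hv}.

\begin{corollary}\label{cor:closed}
Suppose that $\E_{f_i}[(X-x_0)^2]\le v^2$ for some $x_0\in\mathbb{R}$ and both $i$. One may take $v^2=\sigma^2+\Delta^2/4$ if both variances are at most $\sigma^2$, and $v^2=1/4$ for observations in $[0,1]$. Let $\Lambda\coloneqq8+\log(T/(\dF\dD))$, $\kappa'\coloneqq(2C+4)\log\Lambda$, and
\[
m_0\coloneqq\frac{2v^2}{\Delta^2}\bigg(\sqrt{\log\frac1{\dF}+\kappa'}+\sqrt{\log\frac1{\dD}+\kappa'}\bigg)^2,\qquad
d_0\coloneqq\frac{2v^2}{\Delta^2}\bigg(\sqrt{\log\frac T{\dF}+\kappa'}+\sqrt{\log\frac1{\dD}+\kappa'}\bigg)^2 .
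\]
If $m>m_0$, then the latency of $\tPM$ is at most
\begin{equation}\label{eq:closed}
d=\left\lceil\max\left\{d_0,\ \frac{m\,m_0}{m-m_0}\right\}\right\rceil .
\end{equation}
\end{corollary}

\begin{proof}
Let $Y(x)=\frac12+(1-\frac2\Lambda)\frac{x-x_0}{2v}$. Then $\E_{f_i}[(Y-\frac12)^2]\le\frac14$, so \eqref{eq:class} holds with $p_i=Y(\mu_i)$. Since $|\mu_i-x_0|\le v$, condition \eqref{eq:Lambda} holds too, and $2(p_1-p_0)^2\ge(1-4/\Lambda)\Delta^2/(2v^2)$. For $0\le x\le\Lambda$,
\[
(1-4/\Lambda)(x+\kappa')\ge x-4+\kappa'/2\ge x+\kappa .
\]
As $md/(m+d)\ge m_0$ and $d\ge d_0$, the lower bound in Lemma~\ref{lem:I}(b) of Appendix~\ref{app:1} gives \eqref{eq:suff}.
\end{proof}

For $m\ge2m_0$, the bound \eqref{eq:closed} is $\mathcal{O}(\log T+\log(1/\dF)+\log(1/\dD))$. This is the growth required for PS bandits in \cite[Property~1]{hv25}. Unlike \cite[Corollary~1]{hv25}, it needs neither sub-Gaussian tails nor the relation $\dF\le\dD$.

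\section{Optimality of the Change Detector}
\label{sec:opt}

We next show that the conditions \eqref{eq:suff} are necessary, apart from the terms in $\log\Lambda$. The competing test may be randomized, and may know $T$, $m$, $\dD$, $p_0$ and $p_1$. It has to control false alarms only for Bernoulli observations. The proof is given in Appendix~\ref{app:2}.

\begin{theorem}[Lower bound for Bernoulli observations]\label{thm:lower}
Let $\dF\le1/2$, $\dD\le1/10$ and $m+d\le T/2$, and let $\Lambda$ satisfy \eqref{eq:Lambda}. Suppose that $\Pr_\infty(\tau\le T)\le\dF$ for every i.i.d.\ Bernoulli sequence, and that $\tau$ has latency at most $d$ when $f_0,f_1$ are Bernoulli with means $p_0,p_1$. Then, with $b\coloneqq(\log(1/\dD)-12\log\Lambda)_+$,
\begin{equation}\label{eq:nec}
I_{m,d}(b)\ge\log\frac1{\dF}-12\log\Lambda,\qquad
I_{\infty,d}(b)\ge\log\frac{T}{d\,\dF}-12\log\Lambda .
\end{equation}
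\end{theorem}

Together, the two theorems compare the PM test with every other test, with no loss in the latency itself.

\begin{corollary}\label{cor:opt}
There is an absolute constant $C'$ with the following property. Let $m+d\le T/2$, and let $\Lambda$ satisfy \eqref{eq:Lambda}. Suppose that some test meets the false alarm level $\dF\Lambda^{-C'}$ for all i.i.d.\ Bernoulli sequences, and has latency at most $d$ at level $\dD\Lambda^{-C'}$ for the Bernoulli pair with means $p_0,p_1$. Then $\tPM$, run at level $\dF$, has latency at most $d$ at level $\dD$ for every pair in $\mathcal{C}(p_0,p_1)$.
\end{corollary}

\begin{proof}
For $C'\ge2$, Theorem~\ref{thm:lower} applies at the reduced levels with $\Lambda'=(1+2C')\Lambda$. Choose $C'$ so large that $C'\log\Lambda-12\log\Lambda'\ge C\log\Lambda$ for all $\Lambda\ge8$. Since $I_{k,r}(b)$ is nonincreasing in $b$, \eqref{eq:nec} then implies \eqref{eq:suff}.
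\end{proof}

In view of \eqref{eq:match}, the two-point pair is in this sense least favorable among all pairs with given means and variance bounds. The single test $\tPM$ is minimax, in the same sense, for all values of these four numbers.

The closed form of Corollary~\ref{cor:closed} loses little when the gap is small. If $\sigma_0=\sigma_1=\sigma$ in \eqref{eq:match}, then Lemma~\ref{lem:I}(b) reads
\[
\bigg(\sqrt{\frac{H\Delta^2}{2(\sigma^2+\Delta^2/4)}}-\sqrt b\bigg)_+^2\le I_{k,r}(b)\le\bigg(\sqrt{\frac{H\Delta^2}{2\sigma^2}}-\sqrt b\bigg)_+^2 .
\]
Thus the factor $2v^2/\Delta^2=2\sigma^2/\Delta^2+1/2$ cannot be replaced by anything smaller than $2\sigma^2/\Delta^2$.

\section{Comparison of the Latency Bounds}
\label{sec:comp}

Table~\ref{tab} lists the leading terms of \eqref{eq:hv} and \eqref{eq:closed} as $T\to\infty$. The entries are evaluated from the formulas and are not simulation results. The regime $\dF=\dD=T^{-\gamma}$ is the one used in the regret analysis of PS bandits.

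\begin{table}[ht]
\centering
\caption{Leading terms, in units of $(\sigma^2/\Delta^2)\log T$ for \eqref{eq:hv} and of $(v^2/\Delta^2)\log T$ for \eqref{eq:closed}}
\label{tab}
\begin{tabular}{llcc}
\hline
Levels & Quantity & GLR test \cite{hv25} & PM test\\
\hline
$\dF,\dD$ fixed & required pre-change window & $30$ & $o(1)$\\
 & latency with a long window & $30$ & $2$\\
$\dF=\dD=T^{-\gamma}$ & required pre-change window & $30+20\gamma$ & $8\gamma$\\
 & latency with a long window & $30+20\gamma$ & $2(\sqrt{1+\gamma}+\sqrt\gamma)^2$\\
$\dF=\dD=T^{-2}$ & latency with a window of $140$ units & $140$ & $19.8$\\
\hline
\end{tabular}
\end{table}

For rewards in $[0,1]$, we have $\sigma=v=1/2$, so the units coincide and every entry improves for every gap. For general $\sigma^2$-sub-Gaussian rewards, the units differ by the factor $1+\Delta^2/(4\sigma^2)$, and every entry improves at least when $\Delta^2\le6\sigma^2$. For much larger gaps, \eqref{eq:hv} can be smaller, because the GLR test exploits its knowledge of the tails. An agent with that knowledge can run both tests at level $\dF/2$, stop at the first alarm, and retain both guarantees.

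\section{Conclusions}
\label{sec:conc}

Neither sub-Gaussian tails nor a known scale is needed for logarithmic latency. One distribution-free test detects every change in mean between finite-variance distributions as quickly as the best test detects the matching Bernoulli change, up to a power of $\Lambda$ in the error levels. The same conditions determine the pre-change window that is needed.

We have not optimized the constant $C$, so the comparison with \eqref{eq:hv} concerns leading terms and may not hold at moderate horizons. The PM statistic is also more expensive to compute than the GLR statistic. An efficient test with the same guarantee would be of interest.

\appendices

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:1}

We treat the false alarm probability first. We then bound $W$ from below on a single window, and finally choose a window for each change-point. The constants in $\mathcal{O}(\cdot)$ are absolute. For $p\in[0,1]$, we write $p[1]\coloneqq p$ and $p[0]\coloneqq1-p$.

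Under $\Pr_\infty$, the observations in a window are exchangeable. The quantities $M$, $R$ and $\bar L(\phi)$ are symmetric functions of these observations, and $\bar L(\phi)$ is the average of $L(\phi)$ over their permutations. Hence $\E_\infty[\mathbf{1}\{R>0\}L(\phi)/\bar L(\phi)]\le1$, and $\E_\infty[W_\omega]\le1$ by Tonelli's theorem. Also,
\[
\sum_{x=1}^\infty e^{-\ell(x)}\le\frac12\Big(1+\int_1^\infty\frac{dx}{x(1+\log x)^2}\Big)=1 .
\]
Markov's inequality and the union bound give $\Pr_\infty(\tPM<\infty)\le\sum_\omega e^{-\beta(\omega,\dF)}\le\dF$.

The latency bound rests on the following properties of the functions in \eqref{eq:AB}.

\begin{lemma}\label{lem:quad}
Let $\lambda>0$, and let $t_0,t_1\in(-1/\bw,1/w)$ be distinct.
\begin{enumerate}
\item[(a)] The quadratic $A$ is positive on $\mathbb{R}$ and has a positive leading coefficient, and $A_*$ lies strictly between $A(0)$ and $A(1)$. The same holds for $B$.
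\item[(b)] For all $y\in\mathbb{R}$, we have $\bw g(y)+wh(y)\le1$.
\item[(c)] Let $g_-<g_+$ be the values $g_0,g_1$ in increasing order. Then $g(y)\ge g_+(g_-/g_+)^{(1+|y|)^2}$ for all $y$. The same holds for $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $o_j\coloneqq g_j/h_j$ and $u_j\coloneqq1/h_j=\bw o_j+w$. Divide the $j$-th equation of \eqref{eq:star} by $h_j^{1+s}$ and subtract one equation from the other. This gives
\begin{equation}\label{eq:Astar}
A_*=\frac{u_0^{1+s}-u_1^{1+s}}{\bw\,(o_0^{1+s}-o_1^{1+s})}
=\frac{(u_0^{1+s}-u_1^{1+s})/(u_0-u_1)}{(o_0^{1+s}-o_1^{1+s})/(o_0-o_1)} .
\end{equation}
By Cauchy's mean value theorem, $A_*=(\bw+w/o)^s$ for some $o$ strictly between $o_0$ and $o_1$. Since $(\bw+w/o_j)^s=g_j^{-s}=A(j)$, the value $A_*$ lies strictly between $A(0)$ and $A(1)$.

For distinct $x_0,x_1>0$,
\[
\frac{x_0^{1+s}-x_1^{1+s}}{x_0-x_1}=(x_0x_1)^{s/2}\,\frac{\sinh((1+s)\xi)}{\sinh\xi},\qquad \xi=\tfrac12\big|\log(x_0/x_1)\big| .
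\]
The last ratio is strictly increasing in $\xi>0$, because $x\coth x$ is. Moreover, $|\log(u_0/u_1)|<|\log(o_0/o_1)|$. Thus \eqref{eq:Astar} yields
\[
0<A_*<\Big(\frac{u_0u_1}{o_0o_1}\Big)^{s/2}=\sqrt{A(0)A(1)} .
\]
The quadratic form with diagonal entries $A(0),A(1)$ and off-diagonal entry $A_*$ is therefore positive definite. Its value at $(1-y,y)$ is $A(y)$, and its value at $(-1,1)$ is the leading coefficient of $A$. The claims for $B$ follow by exchanging $(g,\bw)$ with $(h,w)$.

(b) Replacing $y$ by $1-y$ if necessary, assume that $t_0<t_1$. Let $F\coloneqq\bw g+wh$, so that
\[
F'=-\lambda\big(\bw A^{-1-\lambda}A'+wB^{-1-\lambda}B'\big),\qquad
A'(y)=2(1-y)(A_*-A(0))+2y(A(1)-A_*),
\]
with the analogous formula for $B'$. We have $F(0)=F(1)=1$, and \eqref{eq:star} gives $F'(0)=F'(1)=0$. By Rolle's theorem, $F'$ has a further zero in $(0,1)$.

By (a), $A'>0$ and $B'<0$ on $[0,1]$. Hence the minimizers $y_A,y_B$ of $A,B$ satisfy $y_A<0$ and $y_B>1$. It follows that $F'>0$ on $(-\infty,y_A]$ and $F'<0$ on $[y_B,\infty)$. On $(y_A,y_B)$, the sign of $F'$ is opposite to that of
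\[
\Psi\coloneqq\log\frac{\bw A'}{-wB'}-(1+\lambda)\log\frac AB .
\]
Put $x\coloneqq y-y_A$, $z\coloneqq y_B-y$ and $D\coloneqq y_B-y_A$. Up to positive constant factors, $A=x^2+e_A$ and $B=z^2+e_B$, with $e_A,e_B>0$. Therefore
\[
\Psi'=\frac{D}{xz}-2(1+\lambda)\Big(\frac{x}{x^2+e_A}+\frac{z}{z^2+e_B}\Big)=\frac{P(y)}{xz(x^2+e_A)(z^2+e_B)},
\]
where
\[
P(y)\coloneqq D(x^2+e_A)(z^2+e_B)-2(1+\lambda)\,xz\,(Dxz+e_Bx+e_Az).
\]
The quartic $P$ has leading coefficient $-(1+2\lambda)D<0$, and it is positive at $y_A$ and $y_B$. It thus has a root below $y_A$ and a root above $y_B$, which leaves at most two roots in $(y_A,y_B)$, counted with multiplicity. So $\Psi$ has at most three zeros, counted with multiplicity. The three zeros already found are therefore simple, and there are no others. The successive signs of $F'$ on $\mathbb{R}$ are $+,-,+,-$, and $F$ attains its maximum at $0$ and $1$.

(c) Let $A_-<A_+$ be the values $A(0),A(1)$ in increasing order. Since $A_*\in[A_-,A_+]$, we have $A\le A_+$ on $[0,1]$. Outside $[0,1]$, the weight $2y(1-y)$ in \eqref{eq:AB} is negative, so replacing $A_*$ by $A_-$ increases $A(y)$. In both cases,
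\[
A(y)\le A_-+(1+|y|)^2(A_+-A_-)\le A_-(A_+/A_-)^{(1+|y|)^2},
\]
where the last step is Bernoulli's inequality. Raising this to the power $-\lambda$ proves the claim. The proof for $h$ is the same.
\end{proof}

The next lemma bounds the denominator in \eqref{eq:W}.

\begin{lemma}\label{lem:perm}
Let $\Sigma\coloneqq N^{-1}\sum_ng(y_n)h(y_n)$. Then $\bar L(\phi)\le\min\{\sqrt{8H},\sqrt{\pi/\Sigma}\}$.
\end{lemma}

\begin{proof}
The coefficient of $z^r$ in $\prod_n(\bw g(y_n)+wh(y_n)z)$ is $\binom Nr\bw^kw^r\bar L(\phi)$. By \cite[Lemma~17.5.1]{ct}, $\binom Nr\bw^kw^r\ge(8H)^{-1/2}$. For $|\alpha|\le\pi$, Lemma~\ref{lem:quad}(b) gives
\[
|\bw g+whe^{\mathrm{i}\alpha}|^2\le1-4w\bw\,gh\sin^2(\alpha/2)\le\exp(-4w\bw\,gh\,\alpha^2/\pi^2).
\]
Extracting the coefficient by an integral over the unit circle, and using $Nw\bw=H$, we get
\[
\bar L(\phi)\le\frac{\sqrt{8H}}{2\pi}\int_{-\pi}^{\pi}e^{-2H\Sigma\alpha^2/\pi^2}\,d\alpha\le\min\big\{\sqrt{8H},\sqrt{\pi/\Sigma}\big\}. \qedhere
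\]
\end{proof}

We also need some elementary properties of \eqref{eq:I}. They follow from the identity
\begin{equation}\label{eq:klint}
\kl(x,y)=\int_y^x\frac{x-z}{z(1-z)}\,dz .
\end{equation}

\begin{lemma}\label{lem:I}
Let $\rho\coloneqq|p_1-p_0|$, $H\coloneqq(1/k+1/r)^{-1}$ and $\varsigma\coloneqq\min_ip_i(1-p_i)>0$.
\begin{enumerate}
\item[(a)] The minimum in \eqref{eq:I} is attained with $q_0,q_1,q$ between $p_0$ and $p_1$. It is nondecreasing in $k$ and $r$ and nonincreasing in $b$, and $I_{\alpha k,\alpha r}(\alpha b)=\alpha I_{k,r}(b)$ for $\alpha>0$.
\item[(b)] $\big(\sqrt{2H\rho^2}-\sqrt b\big)_+^2\le I_{k,r}(b)\le\big(\sqrt{H\rho^2/(2\varsigma)}-\sqrt b\big)_+^2$.
\item[(c)] Let $p_0,p_1\in[1/Z,1-1/Z]$ and $b\le Z$. If $k\ge36Z^4r$, then $I_{k,r}(b)\ge\min\{Z,I_{\infty,r}(b)-1\}$. If $r\ge36Z^4k$, then $I_{k,r}(b)\ge\min\{Z,I_{k,\infty}(b)-1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
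(a) The divergence $\kl(x,y)$ decreases when either argument moves toward the other. Hence projecting $q_0,q_1,q$ onto the interval between $p_0$ and $p_1$ increases none of the four divergences. The remaining claims are immediate from \eqref{eq:I}.

(b) By $\kl(x,y)\ge2(x-y)^2$ and the Cauchy-Schwarz inequality, the objective is at least $2H(q_1-q_0)^2$. In the same way, the constraint implies $2H((q_1-q_0)-(p_1-p_0))^2\le b$. This gives the lower bound. For the upper bound, let $J\coloneqq H\rho^2/(2\varsigma)$ and $\alpha\coloneqq\min\{1,\sqrt{b/J}\}$. Take $q=\bw p_0+wp_1$ and $q_i=p_i+\alpha(q-p_i)$, with $w=0$ if $k=\infty$ and $w=1$ if $r=\infty$. Between $p_0$ and $p_1$ we have $\kl(x,y)\le(x-y)^2/(2\varsigma)$. So the constraint function is at most $\alpha^2J$, and the objective is at most $(1-\alpha)^2J$.

(c) By symmetry, consider the first claim, and assume that $I_{k,r}(b)\le Z$. For a minimizer as in (a), Pinsker's inequality gives $|q-p_0|\le\sqrt{2Z/k}$ and $|q_1-q|\le\sqrt{Z/(2r)}$. By \eqref{eq:klint},
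\[
r\,\kl(q_1,p_0)-r\,\kl(q_1,q)\le2Zr\,|q-p_0|\big(|q_1-q|+|q-p_0|\big)\le6Z^2\sqrt{r/k}\le1 .
\]
Since $q_1$ is feasible for $I_{\infty,r}(b)$, we obtain $I_{\infty,r}(b)\le I_{k,r}(b)+1$.
\end{proof}

We can now bound the statistic on a window that straddles the change.

\begin{lemma}\label{lem:power}
There is an absolute constant $Z_0$ such that the following holds for $Z\ge Z_0$. Let $a\in[3,Z]$, $b\in[1,Z]$, $\log N\le Z$ and $p_0,p_1\in[1/Z,1-1/Z]$. Suppose that $V_1,\dots,V_N$ are independent, with distribution $f_0$ for $n\le k$ and $f_1$ for $n>k$, where $(f_0,f_1)\in\mathcal{C}(p_0,p_1)$. If $I_{k,r}(b+1)\ge a$, then
\[
\Pr(\log W<a-44\log Z)\le4e^{-b}.
\]
\end{lemma}

\begin{proof}
Throughout, $Z_0$ is taken sufficiently large. Let $Y$ be the map in \eqref{eq:class}. A convex quadratic $Q$ equals $(1-y)Q(0)+yQ(1)$ plus a nonnegative multiple of $y^2-y$. Hence
\begin{equation}\label{eq:moment}
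\E_{f_i}[Q(Y)]\le p_i[0]\,Q(0)+p_i[1]\,Q(1).
\end{equation}
In particular, suppose that $Y'$ is $Y$ followed by an increasing affine map of $[0,1]$ into itself. Then $\E_{f_i}[Y'^2-Y']\le0$, so $Y'$ satisfies \eqref{eq:class} with its own means.

We may assume that
\begin{equation}\label{eq:wlog}
H(p_1-p_0)^2\le3Z .
\end{equation}
Otherwise, contract $Y$ toward $1/2$ until equality holds. By Lemma~\ref{lem:I}(b), the new means still satisfy $I_{k,r}(b+1)\ge(\sqrt6-\sqrt2)^2Z\ge a$.

\emph{Step 1: perturbing the affine map.}
Let $\eta\coloneqq Z^{-3}$. For $\xi\in[2\eta,3\eta]$ and $|\vartheta|\le\eta/2$, put
\[
Y'\coloneqq\tfrac12+\vartheta+e^{-\xi}\big(Y-\tfrac12\big),\qquad p_i'\coloneqq\E_{f_i}[Y'] .
\]
Since $|\vartheta|+e^{-\xi}/2\le1/2$, inequality \eqref{eq:moment} holds for $Y'$ and $p_i'$. Also $|p_i'-p_i|\le2\eta$, so that $p_i'\in[\epsilon,1-\epsilon]$ with $\epsilon\coloneqq1/(2Z)$.

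Let $\Phi$ be the piecewise linear bijection of $[0,1]$ that sends $0,p_0',p_1',1$ to $0,p_0,p_1,1$. Its slopes lie in $[1/\chi,\chi]$, with $\chi=1+\mathcal{O}(Z^{-2})$. Substitution in \eqref{eq:klint} gives $\kl(\Phi(x),\Phi(y))\le\chi^4\kl(x,y)$. Write $I'$ for \eqref{eq:I} with the means $p_i'$, and apply $\Phi$ to a minimizer for $I'_{k,r}(b)$. As $\chi^4b\le b+1$, we get $a\le I_{k,r}(b+1)\le\chi^4I'_{k,r}(b)$. Therefore
\begin{equation}\label{eq:Iprime}
I'_{k,r}(b)>a-1 .
\end{equation}

\emph{Step 2: the Chernoff bound.}
For $t=(t_0,t_1)$ and $\lambda=1/s>0$, define
\[
\mathcal{E}(\lambda,t)\coloneqq-\lambda\Big(k\log\sum_jp_0'[j]\,g_j^{-s}+r\log\sum_jp_1'[j]\,h_j^{-s}+b\Big).
\]
For $t_0\ne t_1$, let $L$ be the product in \eqref{eq:L} with $y_n=Y'(V_n)$. Then $L^{-s}=\prod_{n\le k}A(y_n)\prod_{n>k}B(y_n)$. Independence, Lemma~\ref{lem:quad}(a), \eqref{eq:moment} and Markov's inequality give
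\begin{equation}\label{eq:chernoff}
\Pr\big(\log L<\mathcal{E}(\lambda,t)\big)\le e^{s\mathcal{E}(\lambda,t)}\,\E[L^{-s}]\le e^{-b}.
\end{equation}
By the Gibbs variational formula,
\begin{equation}\label{eq:gibbs}
\mathcal{E}(\lambda,t)=\min_{q_0,q_1\in[0,1]}\Big\{\sum_j\big(kq_0[j]\log g_j+rq_1[j]\log h_j\big)+\lambda\big(k\,\kl(q_0,p_0')+r\,\kl(q_1,p_1')-b\big)\Big\}.
\end{equation}
The expression in braces is continuous, convex in $(q_0,q_1)$ on a compact convex set, and concave in $(\lambda,t)$ on a convex set. Hence $\mathcal{E}$ is concave, and the minimax theorem \cite{sion} allows us to exchange the supremum over $(\lambda,t)$ with the minimum.

Let $\bar q\coloneqq\bw q_0+wq_1$. The supremum over $t$ of the first term in braces is $k\,\kl(q_0,\bar q)+r\,\kl(q_1,\bar q)$; it is approached as $g_j\to q_0[j]/\bar q[j]$ and $h_j\to q_1[j]/\bar q[j]$. The supremum over $\lambda$ of the second term is $0$ if the constraint defining $I'_{k,r}(b)$ holds, and is infinite otherwise. So $\sup\mathcal{E}\ge I'_{k,r}(b)$. By \eqref{eq:Iprime}, there is a point $(\lambda^*,t^*)$ with $\mathcal{E}(\lambda^*,t^*)>a-1$.

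\emph{Step 3: the size of $(\lambda^*,t^*)$.}
Let $\rho\coloneqq|p_1'-p_0'|$ and $\bar p\coloneqq\bw p_0'+wp_1'$. Taking $q_i=p_i'$ in \eqref{eq:gibbs} shows that
\begin{equation}\label{eq:G}
G_0(t_0^*)+G_1(t_1^*)>\lambda^*b,\qquad G_j(x)\coloneqq kp_0'[j]\log(1-wx)+rp_1'[j]\log(1+\bw x).
\end{equation}
Each $G_j$ is concave and vanishes at $0$, and
\[
G_j'(x)=H\,\frac{p_1'[j]-p_0'[j]-\bar p[j]\,x}{(1-wx)(1+\bw x)} .
\]
Its maximizer has absolute value at most $\rho/\epsilon$, so the tangent at $0$ gives $G_j\le H\rho^2/\epsilon$. For $|x|\ge2\rho/\epsilon$, the function $G_j$ decreases in $|x|$ at a rate of at least $H\epsilon|x|/(2(1+|x|))\ge H\epsilon\rho/3$. Thus \eqref{eq:G} forces
\[
\lambda^*\le2H\rho^2/\epsilon,\qquad |t_j^*|\le2\rho/\epsilon+6\rho/\epsilon^2 .
\]
By \eqref{eq:wlog}, we conclude that $\lambda^*\le Z^3$ and $\sqrt H|t_j^*|\le Z^3$.

\emph{Step 4: a large set of good parameters.}
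Let $\mathcal{B}$ be the box of all $(\lambda,t)$ such that $1\le\lambda\le2$, $\sqrt H|t_j|\le1/4$ and $(p_1'[j]-p_0'[j])t_j\ge0$ for both $j$. Since $H\ge1/2$, we have $|t_j|\le1/2$ on $\mathcal{B}$. We use Jensen's inequality with $s\le1$, the bound $\log x\le x-1$, and the bound $1-1/(1+x)\ge x-2x^2$ for $|x|\le1/2$. On $\mathcal{B}$, these give
\begin{align*}
\mathcal{E}(\lambda,t)&\ge k\sum_jp_0'[j]\Big(1-\frac1{g_j}\Big)+r\sum_jp_1'[j]\Big(1-\frac1{h_j}\Big)-2b\\
&\ge H\sum_j(p_1'[j]-p_0'[j])\,t_j-2H\max_jt_j^2-2b\ \ge\ -3Z .
\end{align*}
By the concavity of $\mathcal{E}$ and Step~3, every point of $(1-Z^{-2})(\lambda^*,t^*)+Z^{-2}\mathcal{B}$ satisfies
\begin{equation}\label{eq:U}
\mathcal{E}(\lambda,t)\ge a-2,\qquad Z^{-2}\le\lambda\le Z^3,\qquad \sqrt H|t_j|\le Z^3,\qquad g_j,h_j\ge Z^{-2}/2 .
\end{equation}

Let $U$ be the set of all $(\lambda,\sqrt Ht_0,\sqrt Ht_1,\vartheta,\xi)$ that satisfy \eqref{eq:U}, with $t_0\ne t_1$ and $(\vartheta,\xi)$ as in Step~1. This is a bounded, nonrandom Borel set. Its volume satisfies $|U|\ge\eta^2Z^{-6}/16=Z^{-12}/16$. Let $U'$ be the random subset of $U$ on which $\log L\ge a-2$. By \eqref{eq:chernoff}, $\E|U\setminus U'|\le e^{-b}|U|$. Hence the event
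\[
\mathcal{G}_1\coloneqq\{|U'|\ge|U|/2\}
\]
fails with probability at most $2e^{-b}$.

\emph{Step 5: the median and the range.}
Define the events
\[
\mathcal{G}_2\coloneqq\big\{|Y(V_n)-\tfrac12|\le Z\text{ for more than $N/2$ indices }n\big\},\qquad
\mathcal{G}_3\coloneqq\big\{\max_n|Y(V_n)-\tfrac12|\le\tfrac12\sqrt{Ne^b}\big\}.
\]
By \eqref{eq:class}, $\E[(Y(V_n)-\frac12)^2]\le\frac14$. Thus $\mathcal{G}_3$ fails with probability at most $e^{-b}$, and $\mathcal{G}_2$ fails with probability at most $2^N(4Z^2)^{-N/2}=Z^{-N}$. Since $I_{k,r}(b+1)>0$, the point $q_0=q_1=q=0$ is infeasible for it. This implies $b<N\log Z$, so that $Z^{-N}\le e^{-b}$.

It remains to bound $W$ on $\mathcal{G}_1\cap\mathcal{G}_2\cap\mathcal{G}_3$. Fix a point of $U'$. By Lemma~\ref{lem:quad}(b) and the concavity of the logarithm,
\begin{equation}\label{eq:const}
k\log g(y)+r\log h(y)\le0\qquad\text{for all }y .
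\end{equation}
As $\log L\ge a-2\ge1$, the observations are not all equal, and so $R>0$. We can therefore write $Y'(x)=\theta+e^\zeta(x-M)/R$ with
\[
\theta=\tfrac12+\vartheta+e^{-\xi}\big(Y(M)-\tfrac12\big),\qquad
\zeta=\log\big(\max_nY(V_n)-\min_nY(V_n)\big)-\xi .
\]
For fixed data, the map $(\vartheta,\xi)\mapsto(\theta,\zeta)$ is injective and preserves area. On $\mathcal{G}_2$ we have $|\theta|\le Z+1$, and on $\mathcal{G}_3$ we have $\zeta\le Z$.

To bound $\zeta$ from below, suppose that $\zeta\le0$. Then $|y_n-\theta|\le e^\zeta\le1$ for all $n$. Lemma~\ref{lem:quad}(b) gives $g\le1/\bw\le N$, so $A\ge N^{-s}$. By \eqref{eq:U} and Lemma~\ref{lem:quad}(a), the numbers $A(0),A_*,A(1)$ lie in $(0,(2Z^2)^s]$, and $s\le Z^2$. Consequently, for $|y|\le Z+2$,
\[
|(\log g)'(y)|=\lambda\frac{|A'(y)|}{A(y)}\le\mathcal{O}(Z^4)\,(2Z^2N)^{Z^2}\le e^{\mathcal{O}(Z^3)},
\]
and the same holds for $h$. Applying \eqref{eq:const} at $y=\theta$, we find $1\le\log L\le Ne^{\mathcal{O}(Z^3)}e^\zeta$. Hence $|\zeta|=\mathcal{O}(Z^3)$ in all cases.

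\emph{Step 6: the denominator.}
If $\max_j|t_j|>Z^{-2}$, then $\sqrt H\le Z^5$ by \eqref{eq:U}. Otherwise, $g_j,h_j\in[1-Z^{-2},1+Z^{-2}]$. Lemma~\ref{lem:quad}(c) then bounds $g$ and $h$ from below by a positive absolute constant on $[-Z-1,Z+1]$. On $\mathcal{G}_2$, this interval contains more than half of the $y_n$, so $1/\Sigma=\mathcal{O}(1)$. In either case, Lemma~\ref{lem:perm} gives $\bar L=\mathcal{O}(Z^5)$.

Finally, restrict the integral \eqref{eq:W} to the image of $U'$, which has volume at least $Z^{-12}/32$. On this set, $\theta=\mathcal{O}(Z)$ and the other four coordinates are $\mathcal{O}(Z^3)$. The mixing density is therefore at least a constant multiple of $Z^{-26}$. For some absolute $c_0>0$, we obtain
\[
W\ge c_0\,e^{a}Z^{-12-26-5}\ge e^aZ^{-44}. \qedhere
\]
\end{proof}

We now complete the proof of the latency bound. Condition \eqref{eq:Lambda} is preserved when $\Lambda$ increases, and $\Lambda\ge8$. At the cost of enlarging $C$, we may therefore assume that $\Lambda$ exceeds any given absolute constant. Put
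\[
Z\coloneqq\Lambda^2,\qquad K\coloneqq\lceil36Z^4\rceil,\qquad b\coloneqq\log(4/\dD).
\]
Fix $\nu\in\{m+1,\dots,T-d\}$, and let
\[
k_0\coloneqq\nu-1,\qquad k_1\coloneqq\min\{k_0,Kd\},\qquad r_1\coloneqq\min\{d,Kk_0\},\qquad
x\coloneqq\begin{cases}\log(1/\dF),&k_0<Kd,\\ \log(T/(d\dF)),&k_0\ge Kd.\end{cases}
\]
For $C\ge2$, we have $b+2\le\log(1/\dD)+\kappa$. We claim that
\begin{equation}\label{eq:k1r1}
I_{k_1,r_1}(b+2)\ge\min\{Z,\ x+\kappa-1\}.
\end{equation}
If $k_0\ge Kd$, this follows from Lemma~\ref{lem:I}(c) and the second condition in \eqref{eq:suff}. If $d\ge Kk_0$, it follows from Lemma~\ref{lem:I}(c), the inequality $I_{k_0,\infty}\ge I_{m,d}$, and the first condition. Otherwise $(k_1,r_1)=(k_0,d)$, and it follows from $I_{k_0,d}\ge I_{m,d}$ and the first condition.

Let $n_0\coloneqq\min\{k_0,d\}$, and let $u$ be the largest power of two not exceeding $\max\{1,n_0/K\}$. Then $u-1\le n_0/K$ and $u>n_0/(2K)$. Consider the window $\omega=(u,c,k,r)$ with
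\[
c\coloneqq u\lfloor k_0/u\rfloor,\qquad k\coloneqq u\lfloor k_1/u\rfloor,\qquad r\coloneqq u\lfloor(r_1-u+1)/u\rfloor .
\]
Since $c\le\nu-1<c+u$, its reference block is drawn from $f_0$ and its test block from $f_1$. It ends no later than $k_0+r_1\le\nu+d-1$. Furthermore, $k\ge(1-2/K)k_1$, $r\ge(1-2/K)r_1$ and $b+1\le(1-2/K)(b+2)$. By Lemma~\ref{lem:I}(a) and \eqref{eq:k1r1},
\begin{equation}\label{eq:kr}
I_{k,r}(b+1)\ge(1-2/K)\,I_{k_1,r_1}(b+2)\ge\min\{Z-1,\ x+\kappa-2\}.
\end{equation}

To bound the threshold, note that $1+\log_2u\le2\Lambda$ and $k/u,\,r/u\le2K^2$. If $k_0<Kd$, then $c/u\le2K^2$. If $k_0\ge Kd$, then $c/u\le\min\{T,2KT/d\}$. In both cases, \eqref{eq:beta} gives
\[
\beta(\omega,\dF)\le x+C_1\log\Lambda
\]
for an absolute constant $C_1>0$. Take $C\coloneqq C_1+89$ and $a\coloneqq x+C_1\log\Lambda+44\log Z$. Since $0\le x\le\Lambda$ and $\Lambda$ is large, we have $3\le a\le\min\{Z-1,x+\kappa-2\}$. Also $\log(k+r)\le\log T\le Z$. By \eqref{eq:kr} and Lemma~\ref{lem:power},
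\[
\Pr_\nu(\tPM\ge\nu+d)\le\Pr_\nu\big(\log W_\omega<\beta(\omega,\dF)\big)\le4e^{-b}=\dD .
\]
This proves Theorem~\ref{thm:upper}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:2}

Both inequalities in \eqref{eq:nec} reduce to testing problems with fixed sample sizes. The method of types would lose a power of the sample size, which is too much when the gap is small. The following change of measure avoids that loss.

\begin{lemma}\label{lem:conv}
Let $\Lambda\ge8$, $p_0,p_1\in[1/\Lambda,1-1/\Lambda]$, $a\le\Lambda$ and $\log5\le b\le\Lambda$. Consider a randomized test based on $k+r$ binary observations. Suppose that it rejects with probability at most $e^{-a}$ under every i.i.d.\ Bernoulli law. Suppose also that it accepts with probability at most $e^{-b}$ under $P_1\coloneqq\mathrm{Ber}(p_0)^{\otimes k}\otimes\mathrm{Ber}(p_1)^{\otimes r}$. Then
\[
I_{k,r}\big((b-11\log\Lambda)_+\big)\ge a-11\log\Lambda .
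\]
The same bound holds for $I_{\infty,r}$ if a test of $\mathrm{Ber}(p_0)^{\otimes r}$ against $\mathrm{Ber}(p_1)^{\otimes r}$ has these error probabilities.
\end{lemma}

\begin{proof}
We first show that a binomial variable $S$ with $n$ trials satisfies
\begin{equation}\label{eq:local}
\Pr\big(|S-\E S|\le1+\sqrt n/\Lambda^2\big)\ge1/(3\Lambda^2).
\end{equation}
The law of $S$ is unimodal, with a mode $n^*$ within $1$ of $\E S$. By Chebyshev's inequality, $|S-n^*|\le\sqrt n+1$ with probability at least $3/4$. Let $l\coloneqq\lfloor\sqrt n/\Lambda^2\rfloor$. On each side of $n^*$, this range is covered by at most $\Lambda^2+3$ runs of $l+1$ consecutive integers. By unimodality, each run has probability at most $\Pr(|S-n^*|\le l)$. The latter is therefore at least $3/(8(\Lambda^2+3))$, which proves \eqref{eq:local}.

Let $b'\coloneqq(b-11\log\Lambda)_+$ and $I\coloneqq I_{k,r}(b')$. We may assume that $I\le\Lambda$. Take a minimizer $(q_0,q_1,q)$ as in Lemma~\ref{lem:I}(a), and put
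\[
Q\coloneqq\mathrm{Ber}(q_0)^{\otimes k}\otimes\mathrm{Ber}(q_1)^{\otimes r},\qquad P_0\coloneqq\mathrm{Ber}(q)^{\otimes(k+r)} .
\]
Let $S_0,S_1$ be the sums over the two blocks, whose lengths we denote by $n_0=k$ and $n_1=r$. Then
\[
\log\frac{dQ}{dP_0}=I+\sum_ic_i(S_i-n_iq_i),\qquad
\log\frac{dQ}{dP_1}\le b'+\sum_ic_i'(S_i-n_iq_i),
\]
where $c_i\coloneqq\operatorname{logit}q_i-\operatorname{logit}q$ and $c_i'\coloneqq\operatorname{logit}q_i-\operatorname{logit}p_i$. On $[1/\Lambda,1-1/\Lambda]$, the logit function is bounded in absolute value by $\log\Lambda$ and is $2\Lambda$-Lipschitz. Pinsker's inequality bounds $|q_i-q|$ and $|q_i-p_i|$ by $\sqrt{\Lambda/(2n_i)}$. Hence
\[
|c_i|,\ |c_i'|\le\min\big\{2\log\Lambda,\ \Lambda^2/\sqrt{n_i}\big\}.
\]

Suppose that $b\ge11\log\Lambda$. Let $\mathcal{G}$ be the event that $|S_i-n_iq_i|\le1+\sqrt{n_i}/\Lambda^2$ for both $i$. On $\mathcal{G}$, each of the two sums above is at most $4\log\Lambda+2$. Split $\mathcal{G}$ according to the decision of the test, and change measure to $P_0$ on rejection and to $P_1$ on acceptance. Together with \eqref{eq:local}, this gives
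\[
\frac1{9\Lambda^4}\le Q(\mathcal{G})\le e^2\Lambda^4\big(e^{I-a}+\Lambda^{-11}\big).
\]
Since $\Lambda^3\ge18e^2$, it follows that $e^{I-a}\ge\Lambda^{-11}$.

Suppose instead that $b<11\log\Lambda$. Then $b'=0$ and $Q=P_1$. A binomial law has a median within $1$ of its mean \cite{kb}. Thus the event that $c_i(S_i-n_iq_i)\le|c_i|$ for both $i$ has $Q$-probability at least $1/4$. The same splitting gives $1/4\le\Lambda^4e^{I-a}+1/5$, and again $e^{I-a}\ge\Lambda^{-11}$.

For the last claim of the lemma, delete the first block and take $q=p_0$.
\end{proof}

For the first inequality in \eqref{eq:nec}, consider the test that rejects when $\tau\le m+d$. Under every i.i.d.\ Bernoulli law, it rejects with probability at most $\dF$. By \eqref{eq:latency} with $\nu=m+1$, it accepts with probability at most $\dD$ under $P_1$, where $(k,r)=(m,d)$. Lemma~\ref{lem:conv} and the monotonicity of $I_{m,d}$ give the claim.

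For the second inequality, let $\Pr_\infty$ be the i.i.d.\ $\mathrm{Ber}(p_0)$ law. Consider the change-points $m+1,m+1+d,\dots$ that do not exceed $T-d$. There are $\lfloor(T-m-1)/d\rfloor\ge T/(2d)$ of them, and the corresponding events $\{\nu\le\tau<\nu+d\}$ are disjoint subsets of $\{\tau\le T\}$. So one of these change-points satisfies
\[
\Pr_\infty(\nu\le\tau<\nu+d)\le2d\dF/T .
\]
The event $\{\tau\ge\nu\}$ has the same probability under $\Pr_\infty$ and $\Pr_\nu$, and this probability is at least $1/2$. Under both laws, the event is independent of $X_\nu,\dots,X_{\nu+d-1}$.

Condition on $\{\tau\ge\nu\}$, and regard the earlier observations as auxiliary randomization. Rejecting when $\tau<\nu+d$ is then a test of $\mathrm{Ber}(p_0)^{\otimes d}$ against $\mathrm{Ber}(p_1)^{\otimes d}$. Its error probabilities are at most $4d\dF/T$ and $2\dD\le1/5$. Lemma~\ref{lem:conv}, the monotonicity of $I_{\infty,d}$, and $\log4\le\log\Lambda$ give the second inequality in \eqref{eq:nec}. \hfill$\square$

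\end{document}
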